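# Mixed-Integer Linear Recourse with Real Matrices: Limits of Uniform Convergence and Consistency of Optimal Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pflug, Ruszczyński and Schultz proved almost sure uniform convergence of empirical means for mixed-integer linear recourse with rational matrices. We determine how much of this survives for fixed real matrices, assuming complete recourse, dual feasibility and an integrable bound on the right-hand side. Their general theorem holds with at most two integer variables and fails with three. For right-hand sides in a finite-dimensional space of functions, it holds with at most four and fails with five. Nevertheless, for any number of integer variables, the empirical optimal values converge almost surely to the true one if the right-hand side is affine in the decision and the first-stage set is bounded and convex. This convergence can be arbitrarily slow. It can fail if the first-stage set is merely compact or if the recourse matrix is random.

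**Key words:** Stochastic Programming, Empirical Measures, Uniform Convergence, Mixed-Integer Recourse, Irrational Data.

## 1 Introduction

A decision taken under uncertainty can often be corrected later, and the corrections frequently come in indivisible units. Two-stage stochastic programs with mixed-integer recourse describe this situation. They have the form

$$V=\inf_{x\in X}\,[c^Tx+F(x)],\qquad F(x)=\int f(x,\omega)\,P(d\omega),\tag{1.1}$$

where $X\subset\mathbb R^d$ is nonempty, $(\Omega,\Sigma,P)$ is a probability space, and $f(x,\omega)=\Phi(b(x,\omega))$ with

$$\Phi(t)=\inf\{q^Ty+q'^Ty' : Wy+W'y'=t,\ y\in\mathbb Z_+^k,\ y'\in\mathbb R_+^{k'}\},\qquad t\in\mathbb R^m.\tag{1.2}$$

The jointly measurable function $b$ gives the discrepancy left by the decision $x$ in the scenario $\omega$, and $\Phi$ is the cost of removing it. We always assume that (1.2) is feasible for every $t$ and that its linear relaxation is dual feasible.

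Let $P_n$ be the empirical measure of the first $n$ members of an independent sample $s_1,s_2,\dots$ from $P$. The empirical counterpart of (1.1) is

$$V_n=\inf_{x\in X}\,[c^Tx+F_n(x)],\qquad F_n(x)=\frac1n\sum_{i=1}^n f(x,s_i).\tag{1.3}$$

We shall use the following hypotheses on the right-hand side.

- **(H0)** There is an integrable $v$ with $\|b(x,\omega)\|\le v(\omega)$ on $X\times\Omega$.
- **(H1)** For each $a\in\mathbb R^m$, the events $\{a^Tb(x,\cdot)\le a_0\}$, $x\in X$, $a_0\in\mathbb R$, form a $P$-stable class in Talagrand's sense.
- **(H2)** The functions $b(x,\cdot)$, $x\in X$, span a finite-dimensional space.
- **(H3)** $b(x,\omega)=h(\omega)-T(\omega)x$ with integrable $h$ and $T$.

Pflug, Ruszczyński and Schultz [14] proved that (H0) and (H1) imply $\sup_X|F_n-F|\to0$ almost surely, provided that $W$ and $W'$ are rational. They also showed (H3) $\Rightarrow$ (H2) $\Rightarrow$ (H1). Rationality gives them a locally finite partition on whose cells $\Phi$ is Lipschitz. For real matrices, the restriction of $\Phi$ to a segment can equal 0 on a countable dense set and 1 elsewhere.

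Our aim is to find out which conclusions actually need rationality. The table gives the answer for fixed real matrices under (H0). "Fails" means that there is a counterexample.

| Integer variables | Uniform convergence under (H1) | Uniform convergence under (H2) | $V_n\to V$ under (H3), $X$ bounded and convex |
|---|---|---|---|
| $k\le2$ | holds | holds | holds |
| $k=3,4$ | fails | holds | holds |
| $k\ge5$ | fails | fails | holds |

In the example with five variables, $T$ is deterministic, $h$ depends on one uniform random variable, and $f$ takes only the values 0 and 1. Yet $\sup_X(F-F_n)=1$ for every $n$, almost surely. The last column therefore needs a different mechanism. We show that, under (H3), the cost which a bounded sequence of decisions attains asymptotically on the sample is approached or bettered in expectation by *midpoints* of its members.

Some comments on earlier work are in order. For rational matrices and compactly supported affine data, Eichhorn and Römisch [5] strengthened the result of [14] to a central limit theorem. Recent uniform laws concern Lipschitz integrands on mixed-integer sets [4], integrands definable in o-minimal structures [13], and Lipschitz integrands under separability or definability conditions [18]. None of these covers the indicator function of a countable dense set. The usual route to optimal values without uniform convergence is the epi-convergence theorem of Artstein and Wets [1]. It requires lower semicontinuity, and here passing to lower semicontinuous hulls of the integrands can change the optimal value (Remark 4.6).

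That irrational data can destroy solvability of an integer program is classical [11]. In all our examples, however, the second-stage minimum is attained. Continued fractions have been used to produce complicated sets from short formulas with alternating quantifiers [8, 12], and the sets in Theorem 3.4 are of the kind studied in shrinking target problems for rotations [9]. The parity argument in Section 4 is an old device of integer programming; compare the midpoint lemma in [10]. We know of no earlier use of it for empirical approximation.

Section 2 collects the prerequisites. Section 3 establishes the two thresholds for uniform convergence, and Section 4 treats optimal values. Section 5 contains concluding remarks.

## 2 Prerequisites on empirical measures and value functions

We begin with the probabilistic tools. Events are identified with their indicator functions.

**Definition 2.1.** Integrable functions $\varphi_x$ on $\Omega$ form a *$P$-uniformity class* if $\sup_x|\int\varphi_x\,dP_n-\int\varphi_x\,dP|\to0$ for almost every sample.

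For jointly measurable classes of events, this property is equivalent to $P$-stability ([16], Theorem 2), so (H1) may be read in either way. Let $\mathcal Q_N$ denote the family of Boolean combinations of at most $N$ halfspaces of a Euclidean space.

**Theorem 2.2.**

(a) ([16], Theorem 2 and Proposition 24.) *If two jointly measurable classes of events are $P$-uniformity classes, so are the classes of their complements and of their pairwise intersections.*

(b) (Vapnik and Červonenkis; see [15], Chapter II.) *Let $\xi:\Omega\to\mathbb R^D$ be measurable, $\Omega'\in\Sigma$ and $N\in\mathbb N$. The events $\Omega'\cap\{\xi\in Q\}$, $Q\in\mathcal Q_N$, form a $P$-uniformity class.*

We also need a standard decomposition of a distribution along affine subspaces, or *flats* (compare [6]). Given $\xi$, call an event $\Omega'$ a *piece with flat $L$* if $\xi(\Omega')\subset L$ and $P(\Omega'\cap\{\xi\in L'\})=0$ for every proper subflat $L'$ of $L$. Measurable subsets of a piece are pieces with the same flat.

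**Lemma 2.3.**

(a) *Up to a null set, $\Omega$ is a countable disjoint union of pieces.*

(b) *Let $\Omega'$ be a piece with flat $L$, and let $G\subset\mathbb R$ be countable. Almost every sample has the following property. For every affine function $\varphi$ that is not constant on $L$, the null event $\Omega'\cap\{\varphi(\xi)\in G\}$ contains $s_i$ for at most $D+1$ indices $i$.*

**Proof.** (a) Proceed through $r=0,\dots,D$. Suppose that the unused part $\Omega^r$ of $\Omega$ satisfies $P(\Omega^r\cap\{\xi\in L\})=0$ whenever $\dim L<r$. The events $\Omega^r\cap\{\xi\in L\}$ with $\dim L=r$ then overlap in null sets, so only countably many have positive probability. These are pieces. Make them disjoint and remove them to obtain $\Omega^{r+1}$. After the step $r=D$ a null set remains.

(b) The event is null because $L\cap\{\varphi\in G\}$ is a countable union of proper subflats. Let $r=\dim L$, fix $r+2$ distinct indices, and consider the event that all corresponding sample points lie in $\Omega'$. Almost surely on this event, the images under $\xi$ of the first $r+1$ points are affinely independent, since each avoids the affine hull of its predecessors. Given these images, only countably many affine functions on $L$ map all of them into $G$. Almost surely, none of the nonconstant ones maps the image of the last point into $G$. There are countably many choices of indices, which proves the assertion. □

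The next lemma will produce decisions that fit a whole sample.

**Lemma 2.4.** *Let $P$ be uniform on $[0,1)$ and $\delta>0$. Let $U_j$ be Borel sets with $P(U_j\cap J)\to\delta P(J)$ for every interval $J$. Then almost surely, for every $n$, some $U_j$ contains $s_1,\dots,s_n$.*

**Proof.** We have $P^n(U_j^n\cap C)\to\delta^nP^n(C)$ for boxes $C$. Approximation in measure by finite disjoint unions of boxes extends this to all Borel sets. For the complement $C$ of $\bigcup_jU_j^n$ it gives $P^n(C)=0$. □

We turn to the value function. The data $q,q',W,W'$ are real, and the standing assumptions are

$$W(\mathbb Z_+^k)+W'(\mathbb R_+^{k'})=\mathbb R^m,\tag{2.1}$$

$$W^Tu\le q,\quad W'^Tu\le q'\quad\text{for some }u\in\mathbb R^m.\tag{2.2}$$

By (2.1), countably many translates of the polyhedral cone $\mathcal K=W'(\mathbb R_+^{k'})$ cover $\mathbb R^m$. Hence $\mathcal K$ has an interior point $t_0$. Using basic solutions, every $t\in\mathcal K$ can be written as $W'y'$ with $y'\ge0$ and $q'^Ty'\le\gamma_0\|t\|$, where $\gamma_0$ is a constant.

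**Lemma 2.5.** *The function $\Phi$ is Borel, and $|\Phi(t)|\le\gamma(1+\|t\|)$ for some constant $\gamma$. There are real matrices $A,B$ and a vector $e$ such that the sets*

$$S_\alpha=\{t: Ay\le Bt+\alpha e\ \text{ for some }y\in\mathbb Z^k\},\qquad\alpha\in\mathbb R,$$

*satisfy*

$$\{\Phi<\alpha\}\subset S_\alpha\subset\{\Phi\le\alpha\}.\tag{2.3}$$

**Proof.** Consider all real $(y,t,\alpha)$ with $y\ge0$ for which some $y'\ge0$ satisfies $Wy+W'y'=t$ and $q^Ty+q'^Ty'\le\alpha$. They form a projection of a polyhedral cone, so they are described by a system $Ay\le Bt+\alpha e$. This gives (2.3). Each $S_\alpha$ is a countable union of closed sets, so $\Phi$ is Borel.

By (2.1) and (2.2), $u^Tt\le\Phi(t)<\infty$. The function $\Phi$ is subadditive. For small $t'$ we therefore have

$$\Phi(t+t')\le\Phi(t-t_0)+\gamma_0\|t_0+t'\|.$$

Thus $\Phi$ is locally bounded above, hence bounded above on the unit ball. Finally, $\Phi(t)\le N\Phi(t/N)$ with $N=\lfloor\|t\|\rfloor+1$. □

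Write $\Delta_R$ for the cube with all coordinates in $[-R,R]$, in any dimension. Given $R,\delta>0$, take a positive multiple $M$ of $\delta$ with $|\Phi|\le M$ on $\Delta_R$, and put $\mathcal A=\{M-\delta,M-2\delta,\dots,-M\}$. For any sets $S_\alpha$ satisfying (2.3),

$$\Big|\Phi(t)-M+\delta\sum_{\alpha\in\mathcal A}1_{S_\alpha}(t)\Big|\le\delta,\qquad t\in\Delta_R.\tag{2.4}$$

Our questions thus reduce to solvability of linear inequalities in integers. For a real matrix $A$ with $k$ columns and rows $A_i$, put

$$S(A)=\{\tau: Ay\le\tau\text{ for some }y\in\mathbb Z^k\},\qquad O(A)=\{\tau: Ay<\tau\text{ for some }y\in\mathbb Z^k\}.$$

Strict inequalities are meant in every component. The following alternative uses an argument familiar from the theory of lattice-free convex sets (compare [2]).

**Lemma 2.6.** *If $k\ge1$, at least one of the following holds.*

(I) *There is a matrix $A'$ with $k-1$ columns such that, within every cube $\Delta_R$, the set $S(A)$ coincides with a finite union of translates of $S(A')$, and $O(A)$ with a finite union of translates of $O(A')$.*

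(II) *Some $r$ with $Ar\le0$ has coordinates that are linearly independent over $\mathbb Q$. In this case every system $Ay\le\tau$ or $Ay<\tau$ whose real solution set contains a ball has an integer solution.*

**Proof.** Suppose that such an $r$ exists. By Kronecker's theorem ([7], Theorem 444), the ray $\mathbb R_+r$ is dense modulo $\mathbb Z^k$. Hence every ball contains an integer point after translation by a suitable $\lambda r$, $\lambda\ge0$. Such a translation maps solutions to solutions.

Otherwise the cone $\{r:Ar\le0\}$ is covered by the countably many hyperplanes $p^\perp$, where $p$ is a primitive integer vector. The cone has interior points in its span, so it lies in one of these hyperplanes. By Farkas' lemma, both $p^T$ and $-p^T$ are nonnegative combinations of rows of $A$. Thus $p^Ty$ is bounded on the solutions of $Ay\le\tau$, uniformly for $\tau\in\Delta_R$. Make $p^Ty$ the last variable by a unimodular substitution, and enumerate its finitely many integer values. This gives (I). □

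## 3 Uniform convergence

With few integer variables, the irregular part of $S(A)$ lies on finitely many countable families of parallel hyperplanes, and its complexity on each hyperplane is uniformly bounded. Call a set *layered* if it has the form

$$Q\ \cup\ \bigcup_{j=1}^N\ \bigcup_{g\in G}\big(\{\varphi_j=g\}\cap Q_{j,g}\big),\tag{3.1}$$

where $G\subset\mathbb R$ is countable, the functions $\varphi_j$ are affine, and $Q$ and all $Q_{j,g}$ belong to $\mathcal Q_N$. Finite unions, intersections with polyhedra and affine preimages preserve this property.

**Lemma 3.1.** *Let $A$ be a real matrix and $R>0$.*

(a) *If $A$ has at most one column, there is an $N$ such that $(\tau_0+S(A))\cap\Delta_R\in\mathcal Q_N$ for all vectors $\tau_0$.*

(b) *If $A$ has at most three columns, $S(A)\cap\Delta_R$ is layered.*

**Proof.** (a) Without columns, $S(A)$ is an orthant. For a single column $a$, the relation $\tau\in S(A)$ means that $\tau_i\ge0$ whenever $a_i=0$, and that

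$$\lceil\tau_i/a_i\rceil\le\tau_j/a_j\qquad\text{whenever }a_i<0<a_j.$$

On any translate of $\Delta_R$, the left side takes at most $2R/|a_i|+2$ values, each on a slab. This bounds the number of halfspaces independently of the translate.

(b) Use induction on the number $k$ of columns. Part (a) covers $k\le1$, and case (I) of Lemma 2.6 follows from the induction hypothesis.

In case (II), let $Q$ be the set of $\tau$ for which the polyhedron $\{y:Ay\le\tau\}$ has interior points. This means that $\tau_i\ge0$ for the zero rows and that the other inequalities can be satisfied strictly. By Fourier–Motzkin elimination, $Q$ belongs to some $\mathcal Q_N$. By (II), $Q\subset S(A)$.

If $\tau\in S(A)\setminus Q$, some nonzero row satisfies $A_iy=\tau_i$ on the whole polyhedron. Since $r$ is a recession direction, $A_ir=0$. Consequently $S(A)$ is the union of $Q$ and the sets

$$S_{i,g}=\{\tau:\ \tau_i=g,\ \text{and some }y\in\mathbb Z^k\text{ has }A_iy=g,\ Ay\le\tau\},$$

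where $A_i\ne0$, $A_ir=0$ and $g\in A_i\mathbb Z^k$.

Such a row is not a multiple of an integer vector, because the coordinates of $r$ are rationally independent. The lattice $\{z\in\mathbb Z^k:A_iz=0\}$ therefore has rank at most $k-2\le1$. Let $z_i$, possibly zero, generate it, and choose $y_g\in\mathbb Z^k$ with $A_iy_g=g$. Then

$$S_{i,g}=\{\tau_i=g\}\cap\big(Ay_g+S(Az_i)\big).$$

By (a), the second set meets $\Delta_R$ in a member of $\mathcal Q_N$, with $N$ independent of $g$. □

Complete recourse allows one more variable.

**Lemma 3.2.** *Suppose that (2.1) and (2.2) hold. There are sets $S_\alpha$ satisfying (2.3) such that every $S_\alpha\cap\Delta_R$ belongs to some $\mathcal Q_N$ if $k\le2$, and is layered if $k\le4$.*

**Proof.** For $k=0$ the sets of Lemma 2.5 are polyhedra. For $k\ge1$, apply Lemma 2.6 to the matrix $A$ of Lemma 2.5. In case (I) the assertion follows from Lemma 3.1, applied to $A'$.

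In case (II), replace $S_\alpha$ by the larger polyhedron of those $t$ for which $Ay\le Bt+\alpha e$ has a real solution $y^*$. We must show that $\Phi(t)\le\alpha$ for such $t$.

Let $\mathbf 1$ be the vector of ones. Applying (2.1) to $t-W\mathbf 1-t_0$ yields $\hat y\ge\mathbf 1$ with $t-W\hat y\in\operatorname{int}\mathcal K$. All $y$ in a small ball $Y$ around $\hat y$ are then nonnegative and can be completed by continuous variables at bounded cost. In other words, $Ay\le Bt+\beta e$ on $Y$ for some $\beta$.

For $0<\lambda<1$, the ball $(1-\lambda)y^*+\lambda Y$ solves the system at level $(1-\lambda)\alpha+\lambda\beta$. By (II) that system has an integer solution, so $\Phi(t)\le(1-\lambda)\alpha+\lambda\beta$. Now let $\lambda\to0$. □

**Theorem 3.3.** *Let the data in (1.2) be real, and suppose that (2.1), (2.2) and (H0) hold. Then $\sup_X|F_n-F|\to0$ almost surely in each of the following cases:*

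(a) *$k\le2$ and (H1) holds;*

(b) *$k\le4$ and (H2) holds.*

**Proof.** Take the sets of Lemma 3.2. By (2.4) and Lemma 2.5,

$$\Big|f-M1_{\Delta_R}(b)+\delta\sum_{\alpha\in\mathcal A}1_{S_\alpha\cap\Delta_R}(b)\Big|\le\delta+\gamma(1+v)1_{\{v>R\}}.$$

The right side does not depend on $x$, obeys the strong law, and has arbitrarily small integral for suitable $R$ and $\delta$. It therefore suffices to show that the events $\{b(x,\cdot)\in S\}$, $x\in X$, form a $P$-uniformity class. Here $S$ is a fixed member of some $\mathcal Q_N$ in case (a), and a fixed layered set in case (b).

Case (a) follows from (H1) and Theorem 2.2(a).

In case (b), list the components of a basis of the span of the functions $b(x,\cdot)$ in a vector $\xi(\omega)\in\mathbb R^D$. For each $x$, the vector $b(x,\omega)$ is then a linear function of $\xi(\omega)$. Write $S$ in the form (3.1), and consider a piece $\Omega'$ with flat $L$.

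For given $x$ and $j$, regard $\varphi_j(b(x,\cdot))$ as an affine function of $\xi$. If it is constant on $L$, at most one value of $g$ contributes to the $j$th union. If it is not constant, that union contributes a null event which, by Lemma 2.3(b), contains at most $D+1$ sample points. Hence, almost surely, for every $x$ there is a $Q'\in\mathcal Q_{N(N+1)}$ such that

$$\Omega'\cap\{b(x,\cdot)\in S\}\qquad\text{and}\qquad\Omega'\cap\{\xi\in Q'\}$$

differ by an event of $P$-measure zero and $P_n$-measure at most $N(D+1)/n$. Theorem 2.2(b) gives uniform convergence on $\Omega'$.

By Lemma 2.3(a), finitely many disjoint pieces cover all but an event of arbitrarily small probability. The strong law for that event completes the proof. □

We next show that neither bound on $k$ can be raised. All our examples have the form

$$\Phi(t)=\min\{y_0:\ Hy-y_0\mathbf 1\le t,\ y_0\in\mathbb Z_+,\ y\in\mathbb Z_+^{k-1}\}.\tag{3.2}$$

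Slack variables turn this into (1.2), with $W'$ the identity and $q'=0$. Assumption (2.1) holds because $y_0$ may be large, (2.2) holds with $u=0$, and the minimum is attained.

For $t\ge-\mathbf 1$, the point $y_0=1$, $y=0$ is feasible. Then $\Phi(t)=0$ if $Hy\le t$ has a nonnegative integer solution, and $\Phi(t)=1$ otherwise. We therefore specify only the system $Hy\le b(x,\omega)$, counting an equation as two inequalities. Adding zero columns of zero cost gives examples for all larger $k$.

Fix any irrational $\theta\in(0,1)$, and write $\langle\cdot\rangle$ for the fractional part. The countable set

$$\Gamma=\{\theta y_1-y_2: y_1,y_2\in\mathbb Z_+\}$$

is dense in $\mathbb R$, and each of its elements determines $y_1$ and $y_2$. A bounded decision can thus pass an arbitrarily large integer to the second stage.

**Theorem 3.4.** *Let $X=[0,1]^2$, let $P$ be uniform on $[0,1)$, and consider (3.2) with $k=5$ and the system*

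$$\theta y_1-y_2=x_1,\qquad\omega\le\theta y_3-y_4\le\omega+x_2,\qquad y_3\le y_1.\tag{3.3}$$

*Then (H0) and (H3) hold. For every $\delta\in(0,\frac12]$ there is a compact set $X_\delta\subset X$ on which $F\ge1-\delta$, while almost surely $\min_{X_\delta}F_n=0$ for all $n$. In particular, almost surely,*

$$\sup_{x\in X}\,(F(x)-F_n(x))=1\qquad\text{for all }n.$$

**Proof.** The right-hand side is $b=(x_1,-x_1,-\omega,\omega+x_2,0)\ge-\mathbf 1$, so (H0) and (H3) are clear.

By Hurwitz's theorem ([7], Theorem 193), there are reduced fractions $p_j/N_j$ with $N_j\to\infty$ and $|\theta-p_j/N_j|<1/(2N_j^2)$. For $1\le i<N_j$, the number $ip_j/N_j$ has distance at least $1/N_j$ from $\mathbb Z$. Hence

$$\operatorname{dist}(i\theta,\mathbb Z)>\frac1{2N_j},\qquad1\le i<N_j.\tag{3.4}$$

Put $x^j=(\langle(N_j-1)\theta\rangle,\ \delta/N_j)$. After passing to a subsequence, $x^j$ converges to a point $\bar x$ with $\bar x_2=0$. Let $X_\delta$ consist of $\bar x$ and all $x^j$.

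At $\bar x$, solvability of (3.3) forces $\omega\in\Gamma$, so $F(\bar x)=1$. At $x^j$, the equation forces $y_1=N_j-1$. This leaves $N_j$ values of $y_3$, each serving a set of scenarios of probability at most $\delta/N_j$. Thus $F(x^j)\ge1-\delta$.

On the other hand, $f(x^j,\cdot)$ vanishes on

$$U_j=\bigcup_{i=1}^{N_j-1}\big[\langle i\theta\rangle-\delta/N_j,\ \langle i\theta\rangle\big].$$

By (3.4), these intervals are disjoint and lie in $[0,1)$. The sequence $\langle i\theta\rangle$ is uniformly distributed ([7], Theorem 445). For every interval $J$ it follows that

$$P(U_j\cap J)=\frac{\delta}{N_j}\Big(\#\{1\le i<N_j:\langle i\theta\rangle\in J\}+O(1)\Big)\to\delta P(J).$$

By Lemma 2.4, almost surely, for every $n$ some $j$ has $F_n(x^j)=0$. Letting $\delta$ run through a null sequence gives the last assertion. □

For rational $\theta$, the same program enjoys uniform convergence by [14]. Under the weaker hypothesis (H1), three variables already suffice for a counterexample. It reproduces the familiar class of binary digits, used for a different purpose in [17].

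**Proposition 3.5.** *There is a program of the form (3.2) with $k=3$ that satisfies (H0) and (H1), and for which $F\equiv\frac12$, while almost surely $\min_XF_n=0$ for all $n$.*

**Proof.** Let $P$ be uniform on $[0,1)$ and $X=\{1/j:j\in\mathbb N\}$. Take the system $\theta y_1-y_2=\beta(x,\omega)$. On the interval $[i2^{-j},(i+1)2^{-j})$, let $\beta(1/j,\cdot)$ be a constant from that interval, chosen in $\Gamma$ for even $i$ and outside $\Gamma$ for odd $i$.

The function $\beta$ is bounded and nondecreasing in $\omega$, and $b=(\beta,-\beta)$. All events in (H1) are therefore intervals, so (H0) and (H1) hold. But $f(1/j,\omega)$ is the $j$th binary digit of $\omega$. Hence $F\equiv\frac12$, and Lemma 2.4 applies to the sets where these digits vanish. □

## 4 Convergence of optimal values

Take $c=0$ in Theorem 3.4. On $X_\delta$ the optimal values are inconsistent. On the whole square, however, $V=0$: for fixed $x_2>0$, density of $\Gamma$ gives $F(\langle N\theta\rangle,x_2)\to0$ as $N\to\infty$. There $V_n=V$, although some exact empirical minimizers have nearly the worst possible true cost.

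Good decisions can be built from these bad ones. If the integer pairs encoded by $x^j$ and $x^{j'}$ agree modulo 2, the midpoint of $x^j$ and $x^{j'}$ again encodes an integer pair. It retains at least half of the width $x_2^j$ and half of the range $N_{j'}-1$. Its true cost is therefore small when $j'$ is much larger than $j$.

We shall prove that this happens in every program with fixed recourse and affine right-hand side. The geometric input is that systems of strict inequalities behave well in any number of variables.

**Lemma 4.1.** *For every real matrix $A$ and every $R>0$, the set $O(A)\cap\operatorname{int}\Delta_R$ is a finite union of open convex polyhedra.*

**Proof.** Use induction on the number of columns. Without columns, $O(A)$ is an open orthant. Case (I) of Lemma 2.6 follows from the induction hypothesis. In case (II), $O(A)$ consists of all $\tau$ for which $Ay<\tau$ has a real solution. By Fourier–Motzkin elimination, this set is an open convex polyhedron. □

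For a sequence $(x_\nu)$, write $x_{\nu\mu}=\frac12(x_\nu+x_\mu)$.

**Theorem 4.2.** *Let the data in (1.2) be real, with $k$ arbitrary, and suppose that (2.1), (2.2) and (H3) hold. Almost every sample has the following property. For every bounded sequence $(x_\nu)$ in $\mathbb R^d$ and all integers $n_\nu\to\infty$,*

$$\inf_{\nu<\mu}F(x_{\nu\mu})\le\liminf_{\nu\to\infty}F_{n_\nu}(x_\nu).\tag{4.1}$$

The exceptional null set does not depend on the sequences, so these may be chosen after seeing the sample.

**Proof.** *Step 1: reduction to finitely many events.* It suffices to prove (4.1) with $2\varepsilon$ added on the right, for sequences in the ball $\|x\|\le\rho$, where $\rho$ and $1/\varepsilon$ are fixed positive integers.

Put $\xi=(h,T)\in\mathbb R^D$ and $v=\|h\|+\rho\|T\|$. By Lemma 2.3(a) and dominated convergence, we can choose $R,\delta>0$ and finitely many disjoint pieces contained in $\{v\le R\}$, with union $\Omega_0$, such that

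$$w=\delta+\gamma(1+v)1_{\Omega\setminus\Omega_0}$$

has integral less than $\varepsilon$. Take $A,B,e,S_\alpha$ from Lemma 2.5 and $M,\mathcal A$ from (2.4). For each pair $\sigma=(\Omega',\alpha)$ consisting of a chosen piece and a level in $\mathcal A$, let

$$E_\sigma(x)=\{\omega\in\Omega':b(x,\omega)\in S_\alpha\}.$$

Then, for $\|x\|\le\rho$,

$$\Big|f(x,\cdot)-M1_{\Omega_0}+\delta\sum_\sigma1_{E_\sigma(x)}\Big|\le w.\tag{4.2}$$

Let $G$ be the countable set of all entries of the vectors $Ay$, $y\in\mathbb Z^k$. Almost every sample satisfies the strong law for $w$ and $1_{\Omega_0}$ and, on each chosen piece, the conclusions of Lemma 2.3(b) and of Theorem 2.2(b) for all $N$. Fix such a sample. The rest of the proof is deterministic.

Pass to a subsequence along which $F_{n_\nu}(x_\nu)$ tends to its lower limit and $x_\nu$ converges. We claim that, for each $\sigma$, a further subsequence satisfies

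$$\limsup_{\nu\to\infty}\Big[P_{n_\nu}(E_\sigma(x_\nu))-\liminf_{\mu\to\infty}P(E_\sigma(x_{\nu\mu}))\Big]\le0.\tag{4.3}$$

This property is inherited by subsequences, so it can then be arranged for all $\sigma$ at once. Together with (4.2) it gives

$$\limsup_{\mu\to\infty}F(x_{\nu\mu})\le F_{n_\nu}(x_\nu)+2\varepsilon+o(1)\qquad(\nu\to\infty),$$

as required.

It remains to prove the claim. Fix $\sigma=(\Omega',\alpha)$ and drop it from the notation. Let $L$ be the flat of $\Omega'$, let $\ell$ be the number of rows of $A$, and put

$$\tau(x,\omega)=Bb(x,\omega)+\alpha e.$$

This vector is affine in $x$ for fixed $\omega$, and affine in $\xi(\omega)$ for fixed $x$. Its entries are bounded in absolute value by some $R'$ for $\|x\|\le\rho$ and $\omega\in\Omega'$.

*Step 2: tight rows.* Call row $i$ *rigid at $x$* if $\tau_i(x,\cdot)$, as an affine function of $\xi$, is constant on $L$. For a possibly empty set $J$ of rows that are all rigid at $x_\nu$, let $E_\nu^J$ consist of those $\omega\in\Omega'$ for which some $y\in\mathbb Z^k$ satisfies

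$$A_iy=\tau_i(x_\nu,\omega)\quad(i\in J),\qquad A_iy<\tau_i(x_\nu,\omega)\quad(i\notin J).\tag{4.4}$$

For all other $J$, put $E_\nu^J=\emptyset$. If $\omega\in E(x_\nu)$ lies in no $E_\nu^J$, then $\tau_i(x_\nu,\omega)\in G$ for some row that is not rigid. By Lemma 2.3(b),

$$P_{n_\nu}(E(x_\nu))\le P_{n_\nu}\Big(\bigcup_JE_\nu^J\Big)+\frac{\ell(D+1)}{n_\nu}.\tag{4.5}$$

Pass to a subsequence along which $\mathcal J=\{J:E_\nu^J\ne\emptyset\}$ does not depend on $\nu$. For $J\in\mathcal J$, let $y_\nu^J$ solve (4.4) for some scenario in $E_\nu^J$. Then $Ay_\nu^J\le R'\mathbf 1$. By rigidity,

$$A_iy_\nu^J=\tau_i(x_\nu,\omega)\qquad\text{for all }i\in J\text{ and all }\omega\in\Omega'.\tag{4.6}$$

Passing to one more subsequence, we may assume for each $J\in\mathcal J$ that

- all vectors $y_\nu^J$ are congruent modulo 2, and
- each sequence $A_iy_\nu^J$ has a limit in $[-\infty,R']$.

*Step 3: dropping the rows with limit $-\infty$.* For $J\in\mathcal J$, let $I=I(J)$ be the set of rows outside $J$ with finite limit. Subscripts $I$ and $J$ select rows, and an empty list of conditions counts as satisfied. Put

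$$\Lambda_J=\{z\in\mathbb Z^k:A_Jz=0\},\qquad O_J=\{\eta\in\mathbb R^I:A_Iz<\eta\text{ for some }z\in\Lambda_J\},$$

$$\eta_\nu^J(\omega)=\tau_I(x_\nu,\omega)-A_Iy_\nu^J,\qquad\tilde E_\nu=\bigcup_{J\in\mathcal J}\{\omega\in\Omega':\eta_\nu^J(\omega)\in O_J\}.$$

If $y$ solves (4.4), then $y-y_\nu^J\in\Lambda_J$ by (4.6), and $A_I(y-y_\nu^J)<\eta_\nu^J(\omega)$. Hence $E_\nu^J\subset\tilde E_\nu$.

By the choice of $I$, the vectors $\eta_\nu^J(\omega)$ lie in one open cube for all $\nu$ and all $\omega\in\Omega'$. For each $\omega$ they converge to a limit $\eta^J(\omega)$. Apply Lemma 4.1 in a basis of the lattice $\Lambda_J$. It shows that the part of $O_J$ in this cube is the union of a finite family $\mathcal O_J$ of open convex polyhedra.

Consequently $\tilde E_\nu=\Omega'\cap\{\xi\in Q_\nu\}$, where $Q_\nu\in\mathcal Q_N$ and $N$ does not depend on $\nu$. Theorem 2.2(b) and (4.5) yield

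$$P_{n_\nu}(E(x_\nu))\le P(\tilde E_\nu)+o(1).\tag{4.7}$$

*Step 4: midpoints restore the dropped rows.* Let $E_\nu^*$ be the set of scenarios that lie in $E(x_{\nu\mu})$ for all sufficiently large $\mu$. We show that each $\omega\in\Omega'$ belongs to $\tilde E_\nu\setminus E_\nu^*$ for only finitely many $\nu$.

Fix $\omega$. For all large $\nu$ and all $J\in\mathcal J$, the point $\eta_\nu^J(\omega)$ can lie only in those members of $\mathcal O_J$ whose closure contains $\eta^J(\omega)$. Take such a $\nu$, and suppose that $\eta_\nu^J(\omega)\in O_J$ for some $J$. The midpoint of a point of an open convex set and a point of its closure belongs to the set. Hence some $z\in\Lambda_J$ satisfies

$$A_Iz<\tfrac12\big(\eta_\nu^J(\omega)+\eta^J(\omega)\big).$$

For $\mu>\nu$, consider the vector

$$\hat y_\mu=\tfrac12(y_\nu^J+y_\mu^J)+z,$$

which is integral by the parity condition. We check that $A\hat y_\mu\le\tau(x_{\nu\mu},\omega)$ for large $\mu$.

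- In the rows of $J$, equality holds by (4.6), because $\tau$ is affine in $x$.
- In the rows of $I$, the slack is $\frac12(\eta_\nu^J(\omega)+\eta_\mu^J(\omega))-A_Iz$. It is positive for large $\mu$.
- In every other row, $A_i\hat y_\mu\to-\infty$, while the right-hand side stays bounded.

Thus $\omega\in E_\nu^*$.

Dominated convergence now gives $P(\tilde E_\nu\setminus E_\nu^*)\to0$. By Fatou's lemma, $P(E_\nu^*)\le\liminf_\mu P(E(x_{\nu\mu}))$. Combining these two facts with (4.7) proves (4.3). □

The theorem yields consistent optimal values, and also a way to repair the empirical solutions.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $X$ be bounded.*

(a) *If $X$ is a finite union of convex sets, then $V_n\to V$ almost surely.*

(b) *Let $X$ be convex. Let $x_n\in X$ be measurable functions of $s_1,\dots,s_n$ with $c^Tx_n+F_n(x_n)-V_n\to0$ almost surely. Among the midpoints $x_{\nu\mu}$, $\nu<\mu\le n$, let $\hat x_n$ minimize the empirical objective formed from $s_{n+1},\dots,s_{2n}$. Then $c^T\hat x_n+F(\hat x_n)\to V$ almost surely.*

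**Proof.** (a) The strong law at the points of a fixed minimizing sequence for (1.1) gives $\limsup V_n\le V$.

For the converse, choose $n_\nu\to\infty$ and $x_\nu\in X$ with $c^Tx_\nu+F_{n_\nu}(x_\nu)\to\liminf V_n$. We may assume that the $x_\nu$ lie in one convex part of $X$ and converge to some $\bar x$. Their midpoints lie in $X$ and tend to $\bar x$ as $\nu,\mu\to\infty$. Applying (4.1) to ever later tails gives

$$V\le\inf_{\nu<\mu}\,[c^Tx_{\nu\mu}+F(x_{\nu\mu})]\le\liminf V_n.$$

(b) Apply the same argument to a convergent subsequence of $(x_n)$. It shows that the least true cost among the candidates decreases to $V$. It remains to see that the second sample estimates their costs with uniformly vanishing error.

There are at most $n^2$ candidates, and they are independent of $s_{n+1},\dots,s_{2n}$. Let $v$ be an integrable bound for $\|b\|$ on $X$. For the bounded integrand $f1_{\{v\le R\}}$, Hoeffding's inequality and the Borel–Cantelli lemma show that the largest error tends to zero almost surely. By the strong law, the rest of $f$ contributes at most $2\gamma\int_{\{v>R\}}(1+v)\,dP$ in the limit. Let $R\to\infty$. □

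Part (a) includes bounded polyhedra with integrality conditions on some first-stage variables. The sets $X_\delta$ of Theorem 3.4 show that it does not extend to all compact sets. Nor does it extend to random recourse matrices.

**Proposition 4.4.** *Let $X=[0,1]$, $c=0$ and $\delta\in(0,\frac12]$, and let $P$ be uniform on $[0,1)$. Consider (3.2) with $k=4$ and the scenario-dependent matrix given by*

$$\theta y_1-y_2=x,\qquad\tfrac14\le\omega y_1-y_3\le\tfrac14+\delta.$$

*Then $V\ge1-\delta$, while almost surely $V_n=0$ for all $n$.*

**Proof.** If $x\notin\Gamma$, or if the equation forces $y_1=0$, the system is never solvable. If the equation forces $y_1=N\ge1$, the system is solvable exactly on

$$U_N=\{\omega:\tfrac14\le\langle N\omega\rangle\le\tfrac14+\delta\},$$

which has probability $\delta$. Every $N\ge1$ occurs, at $x=\langle N\theta\rangle$. Since $U_N$ has period $1/N$, Lemma 2.4 applies. □

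Finally, no rate can be added to Theorem 3.3(b) or Corollary 4.3(a), even for bounded data. The proof reduces the question to the slow decay of the missing mass [3], a device also used in [18].

**Proposition 4.5.** *There is a program of the form (3.2) with $k=3$, $X=[0,1]$, $c=0$, countable $\Omega$, and $b=h-Tx$ with bounded $h$ and $T$, that has the following property. For every sequence $a_n\to0$ there is a distribution $P$ such that $\mathbb E(V-V_n)\ge a_n$ for all large $n$.*

**Proof.** The scenarios are pairs $(p,j)$ with $p$ prime and $j\in\{0,1\}$. Give $(p,j)$ probability $\pi_p/2$, where $\sum_p\pi_p=1$. The system is

$$\theta y_1-y_2=(x-j)/p.$$

Since $1/p\notin\mathbb Z+\theta\mathbb Z$, no $x$ makes it solvable for both $(p,0)$ and $(p,1)$. Thus $V\ge\frac12$.

For each prime $p$ among the first $n$ observations, let $j_p$ be a most frequent accompanying value of $j$. Let $\Pi$ be the product of these primes. By the Chinese remainder theorem, some $N\in\mathbb Z_+$ satisfies $N\equiv-j_p\pmod p$ for all of them. By density, we can choose $g\in\Gamma$ with $x=\Pi g-N\in[0,1]$. Then

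$$\frac{x-j_p}{p}=\frac\Pi p\,g-\frac{N+j_p}{p}\in\Gamma.$$

This decision incurs a cost on at most half of the observations of each prime, and on none if the prime was observed only once. If $Z_n$ primes were observed exactly once, it follows that $V_n\le\frac12-Z_n/(2n)$. Hence

$$\mathbb E(V-V_n)\ge\frac12\sum_p\pi_p(1-\pi_p)^{n-1}.$$

Choose $n_1<n_2<\cdots$ with $a_n\le2^{-i-2}$ for $n\ge n_i$. For each $i\ge1$, spread the mass $2^{-i}$ evenly over $n_{i+1}$ primes not used before. If $n_i\le n<n_{i+1}$, the primes of the $i$th group satisfy $(1-\pi_p)^{n-1}\ge1-n\pi_p\ge\frac12$. The lower bound is then at least $2^{-i-2}\ge a_n$. □

**Remark 4.6.** In this example each $f(\cdot,\omega)$ vanishes on a dense subset of $X$. Its lower semicontinuous hull is therefore zero, whereas $V\ge\frac12$. Applying the theorem of [1] to the hulls thus does not yield Corollary 4.3.

## 5 Concluding remarks

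Under complete recourse, dual feasibility and an integrable envelope, the rationality assumption in [14] can be dropped for up to two integer variables in general, and for up to four when the right-hand sides span a finite-dimensional space. Both numbers are best possible. The five variables in Theorem 3.4 correspond to the steps of the positive proof. One secures complete recourse, two decode a large integer from a bounded decision, and two use that integer to form a set of scenarios with many components.

For a fixed recourse matrix, an affine right-hand side and a bounded convex first-stage set, the loss of uniform convergence can spoil the empirical solutions but leaves the limit of the optimal values intact. Suitable midpoints of the empirical solutions are asymptotically optimal. Beyond polyhedral geometry and the Vapnik–Červonenkis theorem, the proof rests on one fact: each constraint either converges or becomes infinitely slack along a subsequence of integer solutions, and infinite slack survives averaging.

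The cost vectors have been deterministic throughout. We have not decided whether Theorem 4.2 extends to random costs with fixed matrices.
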